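# The worst-case growth rate of a recursive semi-smooth Newton method for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hungerländer, Júdice and Rendl [10] proposed a recursive semi-smooth Newton method for the Linear Complementarity Problem (LCP) with a P-matrix and proved that it terminates. Its merit function is the number of negative multipliers. We determine its worst-case growth rate in exact arithmetic. If subproblems are started from the current active set, the largest number of linear systems solved on an LCP of order $n$ is $\rho^{n+o(n)}$, where $\rho=2.3832\ldots$ and $z=1/\rho$ solves $z=\prod_{k\ge1}(1-z^k)$. If they are started with all variables active, or from the rejected trial set, it is $(2.6180\ldots)^{n+o(n)}$. The method can therefore be exponentially slower than enumeration of all $2^n$ active sets. The lower bounds are attained by ill-conditioned symmetric positive definite matrices. They also hold for the enhanced variant of the method, for which we prove the upper bound $O(n^23^n)$. In the basic method, fixing only one variable at a time lowers the worst case to $2^{n+o(n)}$. For the first two starting rules, no other choice of the number of fixed variables gives a smaller rate.

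**Key words.** linear complementarity problem, semismooth Newton methods, active set methods, worst-case complexity, integer partitions.

## 1 Introduction

Let $Q$ be an $n\times n$ P-matrix, so that all its principal minors are positive, and let $q\in\mathbb R^n$. The Linear Complementarity Problem (LCP)

$$Qx+q=\alpha,\qquad x^\top\alpha=0,\qquad x\ge0,\quad\alpha\ge0 \tag{1}$$

has exactly one solution [3]. For symmetric $Q$ it is the optimality system of the strictly convex program $\min\{\frac12x^\top Qx+q^\top x: x\ge0\}$. Once the set of vanishing components of $x$ is known, one linear system gives the solution. Complete enumeration thus solves (1) with at most $2^n$ systems.

The semi-smooth Newton method (SN-method) [9] usually needs very few systems, but it can cycle [2]. Hungerländer and Rendl [11] obtained a finite recursive variant for symmetric $Q$, with the quadratic objective as merit function. Hungerländer, Júdice and Rendl [10] extended it to all P-matrices by using the number of negative multipliers instead. They call the resulting method [RSNd], and they recommend an enhanced version [RSNde]. For both they prove finite termination, without a bound on the work. Since the new merit function takes at most $n+1$ values, the cost is governed by the recursion.

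In this paper we determine how far these termination theorems can be strengthened. The description in [10] does not fix the starting set of every recursive call, so we treat three natural choices: the current set (*warm start*), the rejected trial set (*trial start*), and the set of all variables (*cold start*). Put

$$\gamma=\frac{3+\sqrt5}{2}=2.6180\ldots,\qquad \rho=\frac1z=2.3832\ldots,\quad\text{where } z\in(0,1),\ \ z=\prod_{k\ge1}(1-z^k). \tag{2}$$

The root $z$ is unique because the product decreases from $1$ to $0$. We prove the following bounds on the worst-case number of linear systems.

| method | starting rule | lower bound | upper bound |
|---|---|---|---|
| [RSNd] | warm | $\rho^{n-o(n)}$ | $O(n^3\rho^n)$ |
| [RSNd] | trial or cold | $\gamma^{n-o(n)}$ | $O(n^2\gamma^n)$ |
| [RSNde] | warm | $\rho^{n-o(n)}$ | $O(n^23^n)$ |
| [RSNde] | trial or cold | $\gamma^{n-o(n)}$ | $O(n^23^n)$ |

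The upper bounds hold for all P-matrices. The lower bounds hold for symmetric positive definite matrices, with the initial active set $\{1,\dots,n\}$ used in most experiments of [10]. They assume exact arithmetic and that results of earlier calls are not stored for reuse. Our matrices are very ill-conditioned.

To reach these exact rates, a construction can spend only $o(n)$ variables on controlling the method. Ours has two control mechanisms. A constant number of variables makes the feasibility loop discard all previous progress. A further $O(\log n)$ variables count the variables fixed by the recursion and decide where the largest multipliers appear, and hence which variables are fixed next.

Section 2 recalls the method and reviews earlier bounds. Section 3 contains the upper bounds. In Section 4 we build quadratic programs on which the method follows a prescribed control scheme. In Section 5 we choose the scheme and derive the lower bounds. Section 6 lists the remaining questions.

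**Notation:** We write $\mathcal N=\{1,\dots,n\}$. Subscripts $x_{\mathcal A}$ and $Q_{\mathcal A}$ denote subvectors and principal submatrices. The all-ones vector is $\mathbf 1$, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces.

## 2 The Recursive SN-Method [10]

### 2.1 Basic Notation and Description

For $\mathcal Y\subseteq\mathcal N$, the *KKT point with zero set $\mathcal Y$* is the solution of

$$Qx+q=\alpha,\qquad x_{\mathcal Y}=0,\qquad\alpha_{\mathcal N\setminus\mathcal Y}=0 .$$

A *subproblem* is a pair $(\mathcal Z,\mathcal R)$ of disjoint index sets. The variables in $\mathcal Z$ are *fixed*: $x_i=0$, and $\alpha_i$ may have any sign. Those in $\mathcal R$ are *freed*: $\alpha_i=0$, and $x_i$ may have any sign. Complementarity and the sign conditions are imposed on $\mathcal V=\mathcal N\setminus(\mathcal Z\cup\mathcal R)$. This is an LCP of order $|\mathcal V|$ whose matrix, a Schur complement in a principal submatrix of $Q$, is again a P-matrix.

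Within a subproblem, an active set $\mathcal A\subseteq\mathcal V$ stands for the KKT point with zero set $\mathcal Z\cup\mathcal A$. It is *primal feasible* if $x_{\mathcal V}\ge0$. Its merit value is

$$m(\mathcal A)=|\{i\in\mathcal A:\alpha_i<0\}|.$$

The feasibility loop $\operatorname{repair}(\mathcal B)$ adds to $\mathcal B$ all $i\in\mathcal V\setminus\mathcal B$ with $x_i\le0$, and repeats this as long as $\mathcal B$ is not primal feasible. Table 1 shows [RSNd].

```
Input: a subproblem (Z,R) and a starting set A ⊆ V.
Output: an active set of the solution of (Z,R).

A ← repair(A)
while m(A) > 0
    Bs ← {i ∈ A : α_i ≥ 0},   B ← repair(Bs)          (trial set)
    Case 1: m(B) < m(A)
        A ← B
    Case 2: m(B) ≥ m(A) = 1, with α_j < 0, j ∈ A
        return the result of a call on (Z, R ∪ {j})
    Case 3: m(B) ≥ m(A) > 1
        choose A0 by (3)
        B0 ← result of a call on (Z ∪ A0, R)
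        A ← A0 ∪ B0
return A
```

*Table 1: The method [RSNd].*

With $m=m(\mathcal A)$, the rule in Case 3 is

$$\mathcal A_0=\begin{cases}\text{the } m-1\text{ indices of }\mathcal B_s\text{ with the largest multipliers},&|\mathcal B_s|\ge m,\\ \mathcal B_s,&0<|\mathcal B_s|<m,\\ \text{one index of }\mathcal A,&\mathcal B_s=\emptyset .\end{cases} \tag{3}$$

After the call, only indices in $\mathcal A_0$ can count towards the merit value. Hence

$$m(\mathcal A_0\cup\mathcal B_0)\le|\mathcal A_0|<m(\mathcal A). \tag{4}$$

In Case 3, [RSNde] first makes an *additional call* with $\mathcal A_0=\mathcal B_s$. If this lowers the merit value, the result is accepted and the iteration ends. Otherwise the result is discarded and (3) is used. The additional call is relevant only when $|\mathcal B_s|\ge m$. For $0<|\mathcal B_s|<m$ it is the call prescribed by (3), and for $\mathcal B_s=\emptyset$ we omit it, since it would pose the current problem again.

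By [10, Theorems 5 and 6], every call of either method returns the unique solution of its subproblem.

### 2.2 Starting Sets and the Measure of Work

Let $\mathcal V'$ be the set $\mathcal V$ of a new subproblem. The warm, trial and cold rules start the call from $\mathcal A\cap\mathcal V'$, $\mathcal B\cap\mathcal V'$ and $\mathcal V'$, respectively.

The calls form a rooted tree. A single call has at most $n$ iterations, so it solves at least one and at most $O(n^2)$ linear systems itself. It therefore suffices to count calls, including the initial one.

### 2.3 Review of Related Bounds

Murty [14] gave examples on which single pivoting methods need about $2^n$ steps, and Fathi [6] gave symmetric positive definite ones. Morris [13] found P-matrices on which random pivoting is slower than enumeration, because it runs through cycles many times; see also [8]. The method studied here is deterministic and strictly decreases its merit function within each call. Its repetitions come from overlapping subproblems.

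Dussault, Frappier and Gilbert [5] proved a lower bound of $n$ iterations for the Harker–Pang globalization of the SN-method. Disser and Mosis [4] recently proved exponential bounds for Wolfe's method and the Lawson–Hanson algorithm. In the other direction, a nondegenerate LCP with a P-matrix can be solved with $O(1.61^n)$ KKT points, by combining [16] with the algorithm of Szabó and Welzl [17]. We know of no published bound for [RSNd] or [RSNde] beyond finiteness.

Our construction uses three known ideas. Networks of functions $\max(0,\cdot)$ are LCPs with triangular matrices; see Aydinoglu et al. [1]. Circuits can be embedded in an instance to steer a pivoting method, as Fearnley and Savani [7] did for the simplex method. Finally, the vector $v$ in Subsection 4.4 is an $n$-step vector in the sense of Pang and Chandrasekaran [15]. We prove all the properties we need.

## 3 Upper Bounds for LCPs with P-Matrices

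### 3.1 Arbitrary Starting Sets

Let $C(n)$ be the largest size of a tree of calls whose root has order at most $n$, so $C(0)=1$. By (4), the sizes $|\mathcal A_0|$ chosen by (3) strictly decrease during a call. Case 2 occurs at most once in a call. For [RSNd] this gives

$$C(n)\le1+C(n-1)+\sum_{k=1}^{n-1}C(n-k). \tag{5}$$

If $C(j)\le\gamma^j$ for $j<n$, the right-hand side is at most

$$\gamma^{n-1}+\sum_{j=0}^{n-1}\gamma^j\le\gamma^n\Big(\frac1\gamma+\frac1{\gamma-1}\Big)=\gamma^n .$$

In [RSNde] there is at most one additional call for each merit value $m\ge2$, and its order is at most $n-m$. So we add $\sum_{m=2}^nC(n-m)$ to (5). The same induction now works with base $3$, because $\frac13+\frac12+\frac16=1$. We have proved the following.

**Theorem 1** *On an LCP of order $n$ with a P-matrix, and for any starting sets, [RSNd] makes at most $\gamma^n$ calls and [RSNde] makes at most $3^n$ calls.*

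### 3.2 Warm Starts

With warm starts, a call made in Case 3 begins at the current point of its caller, so its merit value is no larger than the caller's. To use this, take $z$ from (2) and put $t_m=\prod_{k\ge m}(1-z^k)$. Then $z=t_1<t_2<\dots<1$. Since $t_k=(1-z^k)t_{k+1}$, we have

$$z^kt_m+t_k\le t_m\qquad(1\le k<m). \tag{6}$$

Consider a call of [RSNd] of order $n$ that begins an iteration with merit value $m\ge1$. We claim that the subtrees of the calls it makes from then on have at most $t_mz^{-n-1}$ leaves in total. This number is at least $1$. So the claim also bounds the number of leaves in the whole subtree of a call whose first merit value is at most $m$, even if that call is itself a leaf. We use induction on $n$ and, for fixed $n$, on $m$.

**Case 1.** The merit value decreases and no call is made. The claim follows from the monotonicity of $t_m$.

**Case 2.** One call of order $n-1$ is made. Its subtree has at most $z^{-n}=t_1z^{-n-1}$ leaves.

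**Case 3.** Let $k=|\mathcal A_0|$. The new call has order $n-k$ and first merit value at most $m$. After it returns, the caller has merit value at most $k$. By (6), the number of leaves is at most

$$t_mz^{-(n-k)-1}+t_kz^{-n-1}\le t_mz^{-n-1}.$$

This proves the claim. The tree has depth at most $n$, which gives the next bound.

**Theorem 2** *On an LCP of order $n$ with a P-matrix, [RSNd] with warm starts makes at most $(n+1)\rho^{n+1}$ calls, for every initial active set.*

## 4 Quadratic Programs that Steer the Method

The aim of this section is Lemma 4, which describes the iterations of both methods on a family of symmetric LCPs. Section 5 uses only this lemma and the definitions of the next subsection.

### 4.1 Control Schemes and States

Fix an integer $L\ge2$. Most variables of our instances are *cells*. They are divided into *pools* $0,\dots,p$, and pool $d$ has $n_d$ cells. The *count vector* $c=c(\mathcal Z)$ lists the number of fixed cells in each pool.

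A *control scheme* consists of switches $\sigma_0,\dots,\sigma_p\in\{0,1\}$ and a selector $\chi\in\{0,\dots,p\}$. For a given count vector they are evaluated in order:

- $\sigma_0=1$, and $\sigma_d$ is a function of $\hat c_0,\dots,\hat c_{d-1}$, where $\hat c_d=\sigma_dc_d$;
- $\chi$ is a function of $\hat c=(\hat c_0,\dots,\hat c_p)$.

Each of these functions must be determined by finitely many affine inequalities with integer coefficients. The scheme does not depend on the pool sizes. Pool $d$ is *on* if $\sigma_d=1$ and *off* otherwise, and pool $\chi$ is *selected*. Note that the scheme cannot see the count of a pool that is off.

A subproblem is *regular* if $\mathcal Z\cup\mathcal R$ contains only cells and every pool has at least $L$ cells in $\mathcal V$. For a call on a regular subproblem $(\mathcal Z,\mathcal R)$ we distinguish two states at the beginning of an iteration.

- The call is in a **rest state** if $\mathcal A=\mathcal V$.
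- It is in a **return state of type $(k,c)$**, where $1\le k<L$, if its current point is the solution of a regular subproblem $(\mathcal Z^*,\mathcal R)$ with count vector $c$, and two conditions hold. First, $\mathcal S=\mathcal Z^*\setminus\mathcal Z$ consists of $k$ cells of one pool that is on for $c$. Second, all cells of $\mathcal Z\setminus\mathcal Z^*$ lie in pools that are off for $c$.

In particular, suppose Case 3 fixes $k<L$ cells of a pool, the new subproblem is regular, and the pool is on for the new count vector $c$. Then the caller continues in a return state of type $(k,c)$.

### 4.2 A Triangular Model

We first define variables $\xi_1,\dots,\xi_{n'}$. Each has an affine *input*

$$u_i=-r_i-\sum_{j<i}T_{ij}\xi_j$$

and the multiplier $a_i=\xi_i-u_i$. At a KKT point, $\xi_i=u_i$ outside the zero set and $a_i=-u_i$ on it. The solution of a subproblem is found in the order of the indices: $\xi_i=0$ on $\mathcal Z$, $\xi_i=u_i$ on $\mathcal R$, and $\xi_i=\max(0,u_i)$ on $\mathcal V$.

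Let $\lambda$ be an affine function, with integer coefficients, of earlier cells and outputs of earlier gates. A *gate* for $\lambda$ consists of $L$ variables with inputs

$$(L+1)\lambda-j,\qquad j=1,\dots,L.$$

Its *output* is the first of these variables minus the second. At any KKT point, a gate contained in the zero set has output $0$, and a gate disjoint from it has output $1$. If $\lambda$ is an integer, then all $L$ inputs are positive when $\lambda\ge1$ and all are negative when $\lambda\le0$. Thus gates evaluate integer inequalities, and also Boolean operations.

Choose $b$ with $2^b>\max_dn_d$. For $d=0,\dots,p$ in turn we introduce the following variables.

1. Gates that evaluate $\sigma_d$, the last one having output $\sigma_d$. For $d=0$ we use the constant $1$.
2. The $n_d$ cells, each with input $2\sigma_d-1$. Their sum is denoted by $X_d$.
3. *Digit gates* with outputs $\beta_{b-1},\dots,\beta_0$, where $\beta_t$ belongs to
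$$\lambda=X_d-\sum_{s>t}2^s\beta_s-2^t+1.$$
We put $y_d=\sum_t2^t\beta_t$. Later gates use $n_d\sigma_d-y_d$ for $\hat c_d$.
4. A variable $w_d$ with input $X_d-\frac12$.

After all pools come gates whose outputs $\chi_d\in\{0,1\}$ indicate whether $\chi=d$. Last come variables $s_d$ with inputs $(n_d+1)(2\chi_d-1)-X_d$. For a fixed scheme and fixed $L$, there are $O(b)$ variables other than cells. We also define

$$\ell=\frac12+\sum_{d=0}^p\Big(y_d-w_d-\frac{\sigma_d}2\Big). \tag{7}$$

Call a subproblem *clean* if $\mathcal R$ contains only cells and $\mathcal Z$ contains each gate entirely or not at all. At its solution, all gate outputs are $0$ or $1$ and all $X_d$ are integers with $|X_d|\le n_d$. So no input vanishes. Exactly one of $\xi_i$ and $a_i$ is then nonzero for each $i$, and the zero set is uniquely determined.

Now let $(\mathcal Z^*,\mathcal R)$ be regular, with count vector $c$, and let $\mathcal Y$ be the zero set of its solution. If $\sigma_d=1$, then

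$$X_d=y_d=n_d-c_d,\qquad w_d=X_d-\tfrac12>0.$$

If $\sigma_d=0$, then $X_d\le0$, and the digit gates of pool $d$ and $w_d$ lie in $\mathcal Y$. In both cases $n_d\sigma_d-y_d=\sigma_dc_d$. By induction on $d$, the gates evaluate the scheme correctly. This gives the first of four properties.

**(T1)** *At this solution $\ell=\frac12$, and $s_d>0$ exactly for the selected pool. The negative multipliers are those of the fixed cells in pools that are on. The cells of pools that are off lie in $\mathcal Y$ with multiplier $1$, unless they are freed.*

Let $\mathcal S\subseteq\mathcal Z^*$ consist of $k\ge1$ cells of a pool $d$ that is on.

**(T2)** *At the KKT point with zero set $\mathcal Y\setminus\mathcal S$ we have $\ell=\frac12-k$.*

Indeed, each gate is contained in $\mathcal Y$ or disjoint from it, so no output changes. The cells of $\mathcal S$ rise to $1$, and the other cells keep their values. Hence $w_d$ rises by $k$, and the other terms of (7) are unchanged.

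**(T3)** *At the solution of the clean subproblem $(\mathcal Y\setminus\mathcal S,\mathcal R)$, some gate contained in $\mathcal Y$ has $L$ negative multipliers.*

This solution agrees with the former one on all variables before the cells of pool $d$, and $X_d$ is larger by $k$. Both values of $X_d$ lie in $[0,2^b)$. Let $t$ be the highest binary digit in which they differ. It is $0$ in the old value and $1$ in the new one. The digit gates above $t$ keep their outputs. The gate for digit $t$ is fixed at zero, but now has $\lambda\ge1$. This proves (T3).

**(T4)** *At every KKT point, a cell of pool $0$ in the zero set has multiplier $-1$.*

This holds because its input is the constant $1$.

### 4.3 Symmetrization

For $\varepsilon>0$, let $E$ be the symmetric matrix with zero diagonal and $E_{ij}=\varepsilon^{i-j}T_{ij}$ for $i>j$. Put

$$\pi_i=\begin{cases}\varepsilon^{-n'}&\text{for cells of pool }0,\\1&\text{for the other cells},\\ \varepsilon&\text{for all remaining variables},\end{cases}\qquad \Delta=\operatorname{diag}(\Delta_i),\quad\Delta_i=\pi_i\varepsilon^{-i}.$$

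The *base problem* is the LCP with

$$Q_0=\Delta(I+E)\Delta,\qquad (q_0)_i=\pi_ir_i.$$

We take $\varepsilon<\frac12$ so small that $\|E\|_\infty\le\frac14$. Then $Q_0$ is positive definite. Moreover, each $\Delta_i$ of pool $0$ is more than twice as large as each $\Delta_j$ outside pool $0$.

The substitution $x_i=\varepsilon^i\xi_i/\Delta_i$ gives

$$\alpha_i=(Q_0x+q_0)_i=\pi_i\Big(\xi_i-u_i+\sum_{j>i}\varepsilon^{2(j-i)}T_{ji}\xi_j\Big). \tag{8}$$

So for each zero set, the values $\xi_i$ and $\alpha_i/\pi_i$ tend to those of the triangular model as $\varepsilon\to0$. There are finitely many zero sets and subproblems. For small $\varepsilon$, every clean subproblem therefore has a solution with the same zero set and the same strict signs as in the triangular model. Through the substitution, we regard $\ell$ as an affine function of $x$.

It remains to compare the multipliers at the solution of a regular subproblem. Let $i$ be a cell in the zero set whose pool $d$ is off. The gate with output $\sigma_d$ lies in the zero set, so $u_i=-1$ exactly. The later variables whose inputs contain $\xi_i$ are the digit gates of pool $d$, $w_d$ and $s_d$. All of them except possibly $s_d$ lie in the zero set. If $j$ is the index of $s_d$, then $T_{ji}=1$, and (8) gives

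$$\alpha_i=1+\varepsilon^{2(j-i)}s_d .$$

This exceeds $1$ if pool $d$ is selected and equals $1$ otherwise. The multipliers of variables other than cells are $O(\varepsilon)$. We collect what we have shown.

**Lemma 3 (The base problem)** *For all sufficiently small $\varepsilon$, the matrix $Q_0$ is symmetric positive definite and the following hold.*

*a) Solutions of clean subproblems have the zero sets and strict signs of the triangular model. In particular, the sign statements of (T1) and (T3) remain valid.*

*b) We have $\ell>0$ in (T1) and $\ell<-\frac13$ in (T2), and the multipliers in (T4) are negative.*

*c) If the selected pool is off at the solution of a regular subproblem, then its cells in the zero set have multipliers greater than $1$, and all other multipliers are at most $1$.*

### 4.4 Resetting the Feasibility Loop

Fix such an $\varepsilon$. For $\delta>0$ put

$$v=\Delta\mathbf 1,\qquad h(x)=\tfrac14+\delta^2v^\top x.$$

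We add $L+1$ variables $g_0,\dots,g_L$. Our final LCP is the optimality system for minimizing

$$\frac12x^\top Q_0x+q_0^\top x+\frac\delta2\big(\delta^3g_0-\ell(x)\big)^2+\frac1{2\delta^3}\sum_{i=1}^L\big(g_i-\delta^3g_0-h(x)\big)^2 \tag{9}$$

over $x\ge0$, $g\ge0$. This function is strictly convex, because $x$ and the $L+1$ squared expressions form an affine coordinate system. So its Hessian $Q$ is symmetric positive definite.

Fix the part $\mathcal Y$ of the zero set that belongs to the base problem. We need the KKT points for three patterns of the new variables.

**(G1) No $g_i$ is in the zero set.** All squares in (9) vanish. Thus $x$ and its multipliers are those of the base problem, and

$$\delta^3g_0=\ell(x),\qquad g_i=\ell(x)+h(x)\quad(i\ge1).$$

Here $h(x)\to\frac14$ as $\delta\to0$.

**(G2) Only $g_0$ is in the zero set.** Then $g_i=h(x)$ for $i\ge1$, and the multipliers of $x$ are $Q_0x+q_0+\delta\ell(x)\nabla\ell$. As $\delta\to0$, both $x$ and these multipliers tend to those of the base problem, and $g_i\to\frac14$. The multiplier of $g_0$ is $-\delta^4\ell(x)$.

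**(G3) All $g_i$ are in the zero set.** The multipliers of $x$ are

$$\alpha=Q_0x+q_0+\delta\ell(x)\nabla\ell+\frac L{4\delta}v+L\delta\,vv^\top x .$$

Hence $\frac{4\delta}L(x,\alpha)$ tends to the KKT point $(\bar x,\bar\alpha)$ with zero set $\mathcal Y$ for the data $(Q_0,v)$. Let $\mathcal I$ be the complement of $\mathcal Y$ in the base problem. Since $\|E\|_\infty\le\frac14$, all entries of $\zeta=(I+E_{\mathcal I})^{-1}\mathbf 1$ lie in $[\frac23,\frac43]$. We obtain

$$\bar x_{\mathcal I}=-\Delta_{\mathcal I}^{-1}\zeta<0,\qquad \bar\alpha_i=\Delta_i\Big(1-\sum_{j\in\mathcal I}E_{ij}\zeta_j\Big)\in\Big[\tfrac23\Delta_i,\tfrac43\Delta_i\Big]\quad(i\in\mathcal Y).$$

In particular $x=O(1/\delta)$ and $h(x)\to\frac14$. The multiplier of $g_i$ for $i\ge1$ is $-h(x)/\delta^3$. That of $g_0$ is $Lh(x)-\delta^4\ell(x)$, which tends to $L/4$. For small $\delta$ we can therefore conclude three things:

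- All variables outside the zero set are negative.
- Exactly $g_1,\dots,g_L$ have negative multipliers.
- The cells of pool $0$ in the zero set have larger multipliers than all other variables.

We take $\delta$ small enough for these conclusions and for those of the next subsection. Again only finitely many conditions are involved.

### 4.5 The Iterations of the Method

First note how a clean subproblem of the base problem is solved after the $g_i$ have been added. Let $x^*$ be its solution in the base problem. If $\ell(x^*)\ge0$, then (G1) gives the solution. If $\ell(x^*)<0$, then (G2) gives it for small $\delta$, since the signs at $x^*$ are strict. In both cases the base variables and their multipliers keep their signs. For a regular subproblem we have $\ell(x^*)>0$, so they keep their values too, and all $g_i$ are positive.

**Rest states.** By (G3), $m(\mathcal V)=L$ and $\mathcal B_s=\mathcal V\setminus\{g_1,\dots,g_L\}$. By (G2), $\mathcal B_s$ is primal feasible. So it is the trial set, and its KKT point also solves the subproblem of the additional call. At this point the cells of pool $0$ in $\mathcal V$ have negative multipliers, by (G2) and Lemma 3b). There are at least $L$ of them. Hence Case 1 does not apply, and the additional call is rejected. By (G3), rule (3) chooses $L-1$ cells of pool $0$.

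**Return states.** Let the type be $(k,c)$, and let $\mathcal Y$ be the zero set of the current point. By (T1), $\mathcal Z\subseteq\mathcal Y$, and the negative multipliers in $\mathcal V$ are those of $\mathcal S$. Hence

$$m(\mathcal A)=k,\qquad\mathcal Z\cup\mathcal B_s=\mathcal Y\setminus\mathcal S.$$

At the first point of the feasibility loop we have $\ell<-\frac13$ by Lemma 3b). So all $g_i$ are negative by (G1), and the loop makes all of them active. By (G3) it then makes every remaining variable of $\mathcal V$ active. The trial set is therefore $\mathcal B=\mathcal V$, with $m(\mathcal B)=L>k$, and Case 1 does not apply.

Suppose $k\ge2$. The additional call solves $(\mathcal Y\setminus\mathcal S,\mathcal R)$. By (T3) it yields a merit value of at least $L$ and is rejected. If the selected pool is off, it has at least $L$ cells in $\mathcal B_s$, and by Lemma 3c) rule (3) chooses $k-1$ of them. A warm start passes the current point to the new call. A trial or cold start makes all its variables active.

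Suppose $k=1$. Case 2 frees the cell in $\mathcal S$. A warm start of the new call has zero set $\mathcal Y\setminus\mathcal S$, so its initial feasibility loop makes all its variables active, as above. The other two rules do so directly.

**Size of the data.** By Cramer's rule, each condition on $\varepsilon$ is a sign condition on a rational function of $\varepsilon$. The degrees and coefficient lengths of these functions are bounded by a polynomial in the order $n$ of the LCP. A nonzero integer polynomial with coefficients of absolute value at most $H$ has no root in $(0,1/(1+H))$. Hence conditions that hold for all small $\varepsilon$ hold for some $\varepsilon=2^{-\operatorname{poly}(n)}$. The same argument then applies to $\delta$.

This completes the proof of the following lemma.

**Lemma 4 (Steering the method)** *Fix $L\ge2$ and a control scheme. For all pool sizes $n_d<2^b$ there is an LCP with a rational symmetric positive definite matrix, of encoding length polynomial in its order, whose variables are the cells and $O(b)$ others. The number of other variables does not depend on the pool sizes. On this LCP, [RSNd] and [RSNde] behave as follows, provided that the new subproblems mentioned are regular.*

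*a) In a rest state the merit value is $L$, and Case 3 fixes $L-1$ cells of pool $0$.*

*b) In a return state of type $(k,c)$ with $k\ge2$ whose selected pool is off, Case 3 fixes $k-1$ cells of the selected pool. With a warm start the new call begins in a return state of the same type. With a trial or cold start it begins in a rest state.*

*c) In a return state with $k=1$, Case 2 frees the cell in $\mathcal S$. Under all three rules, the first iteration of the new call begins in a rest state.*

*In a) and b), the additional call of [RSNde] is rejected.*

## 5 Matching Lower Bounds for Symmetric P-Matrices

We want calls to fix sets of the sizes $K,K-1,\dots,1$ in turn and then to free a variable. For this, the scheme must infer from the counts which size was used last. We let the choice of pools spell out the recent history of the recursion. From time to time we record this history by fixing one cell in a special pool, after which the other pools can be used again.

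### 5.1 The Control Scheme

Fix $K\ge2$ and put $L=K+3$. A *label* is a string of at most $K^2$ digits from $\{0,\dots,K\}$. It is *complete* if its length is $K^2$. We write $\mu a$ for the label $\mu$ followed by the digit $a$. Put

$$\kappa(\nu)=\begin{cases}K-(|\nu|\bmod K),&\nu\text{ incomplete},\\1,&\nu\text{ complete}.\end{cases}$$

The pools are listed in the following order:

1. pool $0$;
2. *relay pools* $\mathcal P(\nu,j)$, for $|\nu|$ divisible by $K$ and $\kappa(\nu)<j\le K+1$, by decreasing $j$;
3. *record pools* $\mathcal P(\omega)$ for the complete labels $\omega$;
4. *work pools* $\mathcal P(\mu)$ for the incomplete labels $\mu$, by increasing length.

Their number depends only on $K$. We write $c_\nu$ for the count of $\mathcal P(\nu)$.

Let $e(\nu,\mu)=a\kappa(\mu)$ if $\mu a$ is a prefix of $\nu$, and let $e(\nu,\mu)=0$ if $\mu$ is not a proper prefix of $\nu$. For incomplete $\mu$ define

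$$f_\mu(c)=c_\mu-\sum_{\omega\text{ complete}}c_\omega\,e(\omega,\mu).$$

We say that $c$ *encodes* $\nu$ if it vanishes on pool $0$ and on all relay pools, and $f_\mu(c)=e(\nu,\mu)$ for all incomplete $\mu$. Three facts follow directly from this definition.

- **(E1)** The zero vector encodes the empty label. Appending zeros to a label does not change the vectors that encode it.
- **(E2)** If $c$ encodes $\mu a$ with $a<K$, then adding $\kappa(\mu)$ to $c_\mu$ gives a vector that encodes $\mu(a+1)$.
- **(E3)** If $c$ encodes a complete label $\omega$, then adding $1$ to $c_\omega$ gives a vector that encodes the empty label.

The switches are defined as follows.

- A relay pool is on if and only if $\hat c$ vanishes on all earlier pools.
- The record pools and the work pool of the empty label are on if and only if $\hat c$ vanishes on all relay pools.
- The work pool $\mathcal P(\mu a)$ is on if and only if $\mathcal P(\mu)$ is on and $f_\mu(\hat c)=a\kappa(\mu)$.

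A complete label $\mu a$ is *read* if $\mathcal P(\mu)$ is on and $f_\mu(\hat c)=a\kappa(\mu)$. At most one label is read.

Suppose that $c$ encodes $\nu$, or differs from such a vector only in pool $0$. Let $\omega=\nu0\cdots0$ be complete. Then the record pools are on. By induction on the length, the work pools that are on are exactly those of the proper prefixes of $\omega$, and $\omega$ is read.

The selector uses the first of the following rules that applies, and selects pool $0$ if none does.

- **(S1)** If $\hat c$ is positive on a relay pool $\mathcal P(\nu,j)$, which is then unique, select $\mathcal P(\nu,j-1)$ if $j-1>\kappa(\nu)$, and select $\mathcal P(\nu)$ otherwise.
- **(S2)** If $\hat c_0>0$ and $\omega$ is read, select $\mathcal P(\nu,K+1)$. Here $\nu$ is the shortest prefix of $\omega$ that has length divisible by $K$ and contains all nonzero digits of $\omega$.
- **(S3)** If $\mu a0\cdots0$ is read, with $a\ge1$, select $\mathcal P(\mu(a-1))$.

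All these functions are determined by finitely many integer affine inequalities, so they form a control scheme.

### 5.2 Paths in the Tree of Calls

Throughout this subsection we assume that the subproblems we meet are regular. Subsection 5.3 chooses the pool sizes accordingly.

A *round* is a string $a=a_K\cdots a_1$ of $K$ digits. The *admissible* rounds and their weights depend on the starting rule.

- For warm starts, all rounds with digits in $\{0,\dots,K-1\}$ are admissible, and $\operatorname{wt}(a)=1+\sum_kka_k$.
- For trial and cold starts, the zero round is admissible with weight $1$. For each $k$, the round with $a_k=1$ and all other digits zero is admissible with weight $k$.

A *history* is a concatenation of at most $K$ nonzero admissible rounds. A call is *at rest with history $\nu$* if it is in a rest state and $c(\mathcal Z)$ encodes $\nu$. It is *ready for* a label $\mu$ if it is in a return state of type $(\kappa(\mu)+1,c)$ such that $\mathcal P(\mu)$ is selected and off for $c$. We follow the method through three situations.

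**Situation 1: the call is at rest with history $\nu$.** By Lemma 4a), Case 3 fixes $K+2$ cells of pool $0$. The call continues in a return state with $k=K+2$, in which $\nu0\cdots0$ is read. Since $\nu$ is empty or ends with a nonzero round, (S2) selects $\mathcal P(\nu,K+1)$. This pool is off because $\hat c_0>0$.

Suppose now that the call is in a return state with $k=j+1$ in which $\mathcal P(\nu,j)$ is selected and off. By Lemma 4b), Case 3 fixes $j$ cells of this pool. For the new count vector all earlier pools have count zero, so the pool is on. The call therefore continues in a return state with $k=j$. In that state all later pools are off, including the one selected by (S1).

Applying this for $j=K+1,\dots,\kappa(\nu)+1$, we see that the call becomes ready for $\nu$. Its own count vector $c(\mathcal Z)$ still encodes $\nu$.

**Situation 2: the call is ready for an incomplete label $\mu$, and $c(\mathcal Z)$ encodes $\mu a$ with $a<K$.** By Lemma 4b), Case 3 fixes $\kappa(\mu)$ cells of $\mathcal P(\mu)$. By (E2), the count vector of the new call encodes $\mu(a+1)$. With a warm start the new call is again ready for $\mu$. With a trial or cold start it is in a rest state.

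The pool $\mathcal P(\mu)$ is on for a vector that encodes $\mu(a+1)$. So when the new call returns, the caller is in a return state with $k=\kappa(\mu)$. There are two possibilities.

- If $\kappa(\mu)\ge2$, then $\mu a$ is incomplete and $\kappa(\mu a)=\kappa(\mu)-1$. Rule (S3) selects $\mathcal P(\mu a)$, which is off because $\mu a$ is not a prefix of the label read. Hence the caller is ready for $\mu a$, and its count vector encodes $\mu a0$.
- If $\kappa(\mu)=1$, then by Lemma 4c) Case 2 frees one cell of $\mathcal P(\mu)$. It makes a call that is in a rest state and whose count vector encodes $\mu a$.

**Situation 3: the call is ready for a complete label $\omega$, and $c(\mathcal Z)$ encodes $\omega$.** Case 3 fixes one cell of $\mathcal P(\omega)$. By (E3), the count vector of the new call encodes the empty label. With a trial or cold start, this call is at rest with the empty history.

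With a warm start, the new call is in a return state with $k=2$ and fixes a second cell of $\mathcal P(\omega)$. No relay cell is fixed, so the record pools are on for the resulting count vector. The call thus continues in a return state with $k=1$. Case 2 frees the second cell and makes a call that is at rest with the empty history.

We now combine the situations. Start from a call at rest with an incomplete history $\nu$, and let $a=a_K\cdots a_1$ be admissible. Situation 1 leads to Situation 2 with $\mu=\nu$ and digit $0$. From there we choose a path in the tree.

- **Warm starts.** For $k=K,\dots,1$, descend $a_k$ times into the Case 3 call of Situation 2, and then let the next such call return. At the end, descend into the Case 2 call.
- **Trial or cold starts.** Let the Case 3 calls return as long as the digits of $a$ are zero, and descend into the one that belongs to the digit $1$. For the zero round, descend into the Case 2 call.

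In both cases the path ends at a call in a rest state whose count vector encodes $\nu a$. Along the path, $\operatorname{wt}(a)$ further cells have been fixed or freed. The paths of two different rounds separate at the first digit in which the rounds differ: one enters a child of some call, and the other enters a later child of the same call. We arrive at the following statement.

**Lemma 5 (Rounds)** *Assume that the subproblems on the paths above, and those of the Case 3 calls with rule (3) made along them, are regular.*

*a) A call at rest with an incomplete history $\nu$ has, for every admissible round $a$, a descendant at rest with $\operatorname{wt}(a)$ more cells fixed or freed. Its history is $\nu a$, or $\nu$ if $a$ is the zero round. The descendants for different rounds have disjoint subtrees.*

*b) A call at rest with a complete history has a descendant at rest with the empty history and at most two more cells fixed or freed.*

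*The number of cells taken from each pool depends only on the history, the round and the starting rule.*

### 5.3 Counting the Calls

Started from $\mathcal N$, the initial call is at rest with the empty history. Consider a sequence of admissible rounds of total weight $W$. Apply Lemma 5a) to its rounds in turn, and apply Lemma 5b) whenever the history becomes complete. This happens at most $W/K$ times. The numbers $U_d$ of cells taken from the pools depend only on the sequence and the starting rule, and

$$\sum_dU_d\le(1+2/K)\,W. \tag{10}$$

Each Case 3 call that uses (3) and branches off the path fixes fewer than $L$ further cells. So the regularity assumption of Lemma 5 holds for this sequence if $n_d\ge U_d+2L$ for all $d$. Of two different sequences of weight $W$, neither is a prefix of the other. They therefore lead to different calls.

Let $N_W$ be the number of sequences of weight $W$, and let $W_0$ be the largest weight of a round. Let $z_K\in(0,1)$ solve

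$$F_K(z):=\sum_{a\text{ admissible}}z^{\operatorname{wt}(a)}=1 .$$

We have $N_W\ge1$ for all $W\ge0$, since the zero round has weight $1$. For $W>W_0$ we have $N_W=\sum_aN_{W-\operatorname{wt}(a)}$. Induction gives

$$N_W\ge z_K^{\,W_0-W}. \tag{11}$$

As $K\to\infty$, the functions $F_K$ increase pointwise on $(0,1)$:

$$\begin{aligned}F_K(z)&=z\prod_{k=1}^K\sum_{j=0}^{K-1}z^{kj}\ \nearrow\ \frac z{\prod_{k\ge1}(1-z^k)}&&\text{(warm starts)},\\ F_K(z)&=z+\sum_{k=1}^Kz^k\ \nearrow\ z+\frac z{1-z}&&\text{(trial or cold starts)}.\end{aligned}$$

The limits are strictly increasing in $z$ and equal $1$ at $1/\rho$ and $1/\gamma$, respectively. Hence $1/z_K$ tends to $\rho$ or to $\gamma$. The first limit is $z$ times the generating function of integer partitions. This reflects that a warm round is a partition of $\operatorname{wt}(a)-1$ into the sizes of the fixed sets.

Now fix $K$, let $n$ be large, and put $b=\lceil\log_2(n+1)\rceil$. Choose the largest $W$ for which $(1+2/K)W+2L(p+1)$ cells and the $O(b)$ other variables of Lemma 4 number at most $n$. Then

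$$W=\frac n{1+2/K}-O(\log n).$$

By (10), the vector $(U_d)$ takes at most $(n+1)^{p+1}$ values. Take its most frequent value, set $n_d=U_d+2L$, and enlarge pool $0$ until the LCP has order $n$. All sequences with this vector are realized in the same LCP. By (11), its tree contains at least

$$\frac{z_K^{\,W_0-W}}{(n+1)^{p+1}}=\Big(z_K^{-1/(1+2/K)}\Big)^{n-O(\log n)}$$

calls, where the implied constant depends on $K$. Taking $K$ large proves our main result.

**Theorem 6** *Let $0<\eta<1$, and fix one of the three starting rules. For all sufficiently large $n$ there is an LCP of order $n$ with a rational symmetric positive definite matrix on which both [RSNd] and [RSNde], started from $\mathcal N$, make at least*

$$(\rho-\eta)^n\text{ calls (warm starts)},\qquad(\gamma-\eta)^n\text{ calls (trial or cold starts)}.$$

*For fixed $\eta$, the encoding length of these LCPs is polynomial in $n$.*

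Together with Theorems 1 and 2, this determines the growth rate of [RSNd].

**Theorem 7** *The largest number of linear systems solved by [RSNd] on an LCP of order $n$ with a P-matrix is $\rho^{n+o(n)}$ for warm starts and $\gamma^{n+o(n)}$ for trial or cold starts. The same holds if only symmetric positive definite matrices are allowed.*

**Remark 1** *Every system solved belongs to one of the $2^n$ zero sets. For small $\eta$ and large $n$, the instances of Theorem 6 therefore make the method compute some KKT point more than $1.19^n$ times.*

**Remark 2** *Theorem 6 also applies to the method for bound LCPs in [10, Section 4], started with all variables at their lower bounds. Take lower bounds zero and upper bounds larger than every component of every KKT point. No upper bound is ever reached, so that method performs the same steps.*

### 5.4 Other Sizes of the Fixed Set

The termination argument of [10] only needs $1\le|\mathcal A_0|<m(\mathcal A)$, and rule (3) takes the largest permitted size when it can. We finally ask what a different size would achieve.

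Suppose [RSNd] always uses $|\mathcal A_0|=1$. By (4), the merit value is at most $1$ after Case 3. Every call then has at most two children, and there are fewer than $2^{n+1}$ calls.

Conversely, every choice of sizes agrees with (3) when $m(\mathcal A)=2$ and $|\mathcal B_s|\ge2$, as long as the largest multipliers are chosen. Apply Lemma 4 with $L=2$ and the scheme that has only pool $0$. In a rest state, Case 3 fixes one cell. With a warm or cold start, the new call is again in a rest state. After it returns, the caller is in a return state with $k=1$, and Case 2 makes a second call in a rest state. Only the merit values $1$ and $2$ occur in these iterations. The tree thus contains a complete binary tree of depth $n_0-2=n-O(\log n)$, and we obtain the last result.

**Theorem 8** *With $|\mathcal A_0|=1$, [RSNd] makes fewer than $2^{n+1}$ calls on every LCP of order $n$ with a P-matrix, for any starting sets. Conversely, let (3) be modified by any rule for the size $1\le|\mathcal A_0|<m(\mathcal A)$, still choosing the largest multipliers. With warm or cold starts, the modified method makes at least $2^{n-O(\log n)}$ calls from $\mathcal N$ on some LCP of order $n$ with a symmetric positive definite matrix.*

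## 6 Conclusion

We have determined the worst-case growth rate of the recursive SN-method [RSNd] of [10]. It is $2.3832\ldots$ with warm starts and $2.6180\ldots$ with trial or cold starts. For these rules, the termination theorem cannot be improved even to the bound $2^n$ of complete enumeration, and this remains so for strictly convex quadratic programs and for the enhanced method. The excess over $2^n$ is due to the large sets fixed by rule (3). With warm or cold starts, the best rate obtainable by changing their size is exactly $2$.

We have not determined the exact rate of [RSNde]. Our bounds place it between the corresponding rate of [RSNd] and $3$. The lower bounds also say nothing about well-conditioned matrices, other starting rules, or implementations that store the solutions of earlier subproblems, and they do not conflict with the good practical performance reported in [10]. The exact rate for bound LCPs, where enumeration takes $3^n$ systems, remains open as well.
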